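# A Short Convergence Proof for Single Loop Stochastic Bilevel Optimization under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit stochastic bilevel problems whose lower level is strongly convex and whose upper level has a smoothness constant that grows with the gradient norm. Gong, Hao and Liu (2024a) introduced the single loop algorithm SLIP for this setting and gave $\widetilde O(\epsilon^{-4})$ complexity guarantees in expectation and with high probability. We give a short, self-contained proof of both guarantees, with the same assumptions, parameters and error bounds. The obstacle is that the hypergradient bias contains the product of two dependent quantities: the lower-level error and the gradient norm. We observe that the gradient norm grows more slowly than the lower-level error contracts, so it can be carried through the lower-level recursion as a weight. Both theorems then follow from one pathwise inequality. The guarantee in expectation uses no tail bound beyond Markov's inequality.

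## 1. Introduction

Meta-learning and hyperparameter optimization lead to problems of the form

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),$$

where $f=\mathbb E_\xi F(\cdot\,;\xi)$ and $g=\mathbb E_\zeta G(\cdot\,;\zeta)$ are accessible through samples. For recurrent networks, the local smoothness constant of $f$ may scale with its gradient. Hao, Gong and Liu (2024) treated this case with a nested loop method. Gong, Hao and Liu (2024a), cited below as GHL, obtained the same complexity with the single loop method SLIP.

The analysis of SLIP is long. It imports a concentration theorem for stochastic gradient descent (SGD) under drift, conditions on a good event for the lower level, and then bounds the linear-system error and the momentum error separately. The last two steps are repeated with different tools for the high probability result.

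Our contributions are the following.

- We prove the main theorem of GHL (their Theorem 4.1), including its constant and its explicit range of $\epsilon$, from four elementary lemmas and one proposition. No lemma of GHL or of its sources is assumed.
- We handle the dependence between the two levels by a one-line weighted recursion. The momentum and linear-system errors are treated together as one vector.
- We obtain the high probability theorem (their Theorem 4.3) from the same inequality, by one application of the scalar Azuma–Hoeffding bound.

Appendix A compares the two proofs.

## 2. Related Work

**Bilevel Optimization.** Non-asymptotic analysis with a strongly convex lower level goes back to Ghadimi and Wang (2018). For Lipschitz gradients, Dagréou et al. (2022) and Chen, Xiao and Balasubramanian (2024) analyze single loop methods by combining the errors of the coupled sequences. Our Lemma 4.5 is in that spirit, but uses a smoothed norm in place of a squared norm.

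Under unbounded smoothness, the closest work is GHL. Its successors retain the high probability analysis under drift, for an accelerated method (Gong, Hao and Liu, 2024b) and, with a decoupling lemma, for an Adam-type method (Gong, Hao and Liu, 2025). Both impose extra conditions on individual samples. We know of no earlier simplification of the proof for SLIP.

**Unbounded Smoothness.** The single-level condition is due to J. Zhang et al. (2020). Its extension to long distances at an exponential cost appears in B. Zhang et al. (2020) and Chen et al. (2023). The bilevel condition, the constants $L_0,L_1$ and the local estimates in our Lemma B.1 come from Hao, Gong and Liu (2024). Our descent step is that of Cutkosky and Mehta (2020), which Jin et al. (2021) adapted to relaxed smoothness.

**Stochastic Optimization under Distributional Drift.** GHL use the tracking theorem of Cutler, Drusvyatskiy and Harchaoui (2023), and the view of the upper-level step as a drift is taken from GHL. Our Lemma 4.4 is a one-step form of such a tracking bound. Its proof combines the exponential drift method of Hajek (1982) with a hyperbolic cosine estimate in the style of Pinelis (1994). Exponentials of smoothed norms are also familiar Lyapunov functions for Langevin algorithms (Durmus and Moulines, 2017).

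## 3. Preliminaries, Notations and Problem Setup

Norms are Euclidean for vectors and spectral for matrices. We assume $0<\Delta_0:=\Phi(x_0)-\inf\Phi<\infty$. The following assumptions are those of GHL.

**Assumption 3.1.** Let $r=1/\sqrt{2(L_{x,1}^2+L_{y,1}^2)}$. If $w=(x,y)$ and $\|w-w'\|\le r$, then

$$\|\nabla_x f(w)-\nabla_x f(w')\|\le(L_{x,0}+L_{x,1}\|\nabla_x f(w)\|)\|w-w'\|,$$

$$\|\nabla_y f(w)-\nabla_y f(w')\|\le(L_{y,0}+L_{y,1}\|\nabla_y f(w)\|)\|w-w'\|.$$

**Assumption 3.2.** The function $g$ is $C^2$, jointly $l_{g,1}$-smooth, and $\mu$-strongly convex in $y$. The maps $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz. Moreover, $\|\nabla_y f(x,y^*(x))\|\le l_{f,0}$ for all $x$.

**Assumption 3.3.** All stochastic derivatives are unbiased. The errors of $\nabla_xF$ and $\nabla_yF$ have second moment at most $\sigma_{f,1}^2$. The errors of $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ have second moment at most $\sigma_{g,2}^2$. For all $s>0$,

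$$\Pr\{\|\nabla_yG-\nabla_yg\|\ge s\}\le2\exp(-2s^2/\sigma_{g,1}^2).$$

Put $\kappa=l_{g,1}/\mu\ge1$ and $K=\sqrt{1+\kappa^2}$. Apply the implicit function theorem to $\nabla_yg(x,y^*(x))=0$. It shows that $y^*$ is $\kappa$-Lipschitz and that

$$\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,z^*(x),\qquad z^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{1}$$

with derivatives evaluated at $(x,y^*(x))$. In particular, $\|z^*(x)\|\le l_{f,0}/\mu$. Define

$$C_x=L_{x,0}+L_{x,1}\kappa l_{f,0}+\frac{l_{g,2}l_{f,0}}{\mu},\qquad C_y=L_{y,0}+L_{y,1}l_{f,0}+\frac{l_{g,2}l_{f,0}}{\mu}.$$

The smoothness constants of GHL are $L_0=K(C_x+\kappa C_y)$ and $L_1=KL_{x,1}$.

## 4. Algorithm and Theoretical Analysis

### 4.1 Main Challenges and Proof Design

**The Algorithm.** SLIP first obtains $y_0$ from $y_0^{\rm init}$ by $T_0$ steps of SGD on $g(x_0,\cdot)$ with step size $\alpha^{\rm init}$. Write $\theta=1-\beta$, where $\beta$ is the momentum parameter, and set $m_0=0$. With fresh independent samples, SLIP then iterates

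$$\begin{aligned}
y_{t+1}&=y_t-\alpha\nabla_yG(x_t,y_t;\pi_t),\\
z_{t+1}&=z_t-\gamma\big[\nabla^2_{yy}G(x_t,y_t;\zeta_t)z_t-\nabla_yF(x_t,y_t;\xi_t)\big],\\
m_{t+1}&=(1-\theta)m_t+\theta\big[\nabla_xF(x_t,y_t;\xi'_t)-\nabla^2_{xy}G(x_t,y_t;\zeta'_t)z_t\big],\\
x_{t+1}&=x_t-\eta\,m_{t+1}/\|m_{t+1}\|,
\end{aligned}$$

with $0/0=0$. We write $y_t^*=y^*(x_t)$, $z_t^*=z^*(x_t)$ and $d_t=\|y_t-y_t^*\|$.

**Main Challenges.** The bias of the momentum update contains $d_t\|\nabla\Phi(x_t)\|$. GHL condition on an event on which every $d_t$ is small, and treat this event as independent of the samples that drive $x$ and $z$. That step needs further justification, because $d_t$ depends on those samples through $x_0,\dots,x_t$.

A second difficulty is that the warm start reaches distance of order $1/L_1$. This can exceed the radius $r$ of Assumption 3.1, so the initial bias may be exponentially large.

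**Proof Design.** In one step, $\epsilon+\|\nabla\Phi(x_t)\|$ grows by a factor of at most $1+\theta$, whereas the lower level contracts by $1-8\theta$. Their product therefore still obeys a stable recursion, however they are correlated. For the second difficulty, we bound an initial stretch of iterations trivially, using the fact that $x$ moves little during it.

### 4.2 Main Results

Let $\mathcal F_t$ be generated by all samples drawn before iteration $t$. Let $\mathcal L$ be generated by the warm-start samples and all the $\pi_t$. Thus $\mathbb E[\,\cdot\mid\mathcal L]$ averages over the samples $\xi,\zeta,\xi',\zeta'$. The parameters of GHL are

$$\begin{gathered}
\alpha^{\rm init}=\min\Big\{\frac1{2l_{g,1}},\frac{\mu}{2048L_1^2\sigma_{g,1}^2\log(e/\delta)}\Big\},\qquad
T_0=\frac{\log(256L_1^2\|y_0^{\rm init}-y_0^*\|^2)}{\log(2/(2-\mu\alpha^{\rm init}))},\\
\theta=\frac{\mu^2\epsilon^2}{2^{16}L_0^2\sigma_{g,1}^2\log^2B},\qquad
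\eta=\frac{\epsilon\theta}{8\kappa L_0\log A},\qquad
\alpha=\frac{8\theta}\mu,\qquad T=\frac{4\Delta_0}{\eta\epsilon},
\end{gathered}\tag{2}$$

where $T_0$ and $T$ are rounded up to nonnegative integers, and

$$A=\Big(\frac{32e\kappa\Delta_0L_0}{\delta\epsilon^2\theta}\Big)^2,\qquad
B=\Big(\frac{2^{21}e\kappa\Delta_0L_0^3\sigma_{g,1}^2}{\mu^2\delta\epsilon^4}\Big)^4.$$

Set $\bar\sigma^2=\sigma_{f,1}^2+2\sigma_{g,2}^2l_{f,0}^2/\mu^2+\sigma_z^2$. Here $\sigma_z$ comes from Assumption 4.2 below, and is taken to be $0$ under Assumption 3.3.

#### 4.2.1 Convergence in Expectation

The smallness conditions on $\epsilon$ are

$$\epsilon\le\min\Big\{\frac{L_0}{L_1},\,8rL_0,\,\frac{L_0\sigma_{g,1}}{\sigma_{g,2}},\,\frac{L_0\sigma_{g,1}}{\sqrt{\mu l_{g,1}}}\Big\},\qquad
\log B\ge\max\Big\{36,\frac{l_{g,1}\bar\sigma}{32L_0\sigma_{g,1}}\Big\},\tag{3}$$

$$\kappa\Delta_0L_0\log A\ge\max\big\{\epsilon^2,\ \epsilon\|\nabla\Phi(x_0)\|,\ l_{g,1}^2\|z_0-z_0^*\|^2,\ L_0^2d_0^2\big\}.\tag{4}$$

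**Theorem 4.1.** Let Assumptions 3.1–3.3 hold, let $\delta\in(0,1)$, and let $\epsilon$ satisfy (3). Run SLIP with (2) and $\gamma=\theta/\mu$. There is an event in $\mathcal L$ of probability at least $1-2\delta$ on which $d_0\le1/(8L_1)$ and on which (4) implies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla\Phi(x_t)\|\,\big|\,\mathcal L\big]\le14\epsilon .$$

In particular, this bound holds with probability at least $1-2\delta$ for all $\epsilon$ below a deterministic threshold independent of $\delta$.

**Remark:** The range of $\epsilon$ specified by GHL, which also involves the warm-start error $d_0$, implies (3) and (4). Appendix C.6 checks this. The number of oracle calls is $O(T_0+T)=\widetilde O(\epsilon^{-4})$.

#### 4.2.2 High Probability Guarantees

**Assumption 4.2.** All stochastic derivatives are unbiased, and $\nabla_yG$ satisfies the tail bound of Assumption 3.3. Almost surely, the errors of $\nabla_xF$ and $\nabla_yF$ have norm at most $\sigma_{f,1}$, the error of $\nabla^2_{xy}G$ has norm at most $\sigma_{g,2}$, and $\|(\nabla^2_{yy}G-\nabla^2_{yy}g)z\|\le\sigma_z$ at the queried vector $z$.

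**Theorem 4.3.** Let Assumptions 3.1, 3.2 and 4.2 hold, and let $\delta\in(0,1)$. Run SLIP with (2) and $\gamma=16\theta/\mu$. For all sufficiently small $\epsilon$, with probability at least $1-3\delta$,

$$\frac1T\sum_{t=0}^{T}\|\nabla\Phi(x_t)\|\le\epsilon .$$

**Remark:** GHL state this with probability $1-4\delta$. Our threshold on $\epsilon$ is independent of $\delta$. For this companion theorem we do not claim that it matches the threshold in their appendix.

### 4.3 Proof Sketch

This section states the steps. Appendices B–D prove them in full.

**Lemma 4.4 (Lower level).** Fix $x_0,y_0$ and $\alpha\le1/l_{g,1}$. Let $y_t$ follow the SGD update above along any adapted sequence with $\|x_{t+1}-x_t\|\le\eta$. For every $\lambda>0$ there is a positive adapted process $Y_t$ with

$$Y_0\le1,\qquad\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1-\mu\alpha)Y_t+\mu\alpha,$$

such that

$$d_t\le(1-\mu\alpha)^td_0+\frac{\kappa\eta}{\mu\alpha}+\frac{2\lambda\alpha\sigma_{g,1}^2}{\mu}+\frac{1+\log Y_t}{\lambda}.$$

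**Remark:** It follows that $\mathbb EY_t\le1$. We keep the one-step form because it can be multiplied by an adapted weight.

The remaining steps hold for general parameters and any deterministic $y_0$, under either noise assumption. Fix $\epsilon>0$, $\delta\in(0,1)$, $k\ge1$ and an integer $T\ge1$. Put

$$\alpha=8\theta/\mu,\qquad\gamma=k\theta/\mu,\qquad\rho=\epsilon/(kL_0),\qquad\Lambda=\log(2eT/\delta),$$

and assume

$$\begin{gathered}
\epsilon\le\min\Big\{\frac{L_0}{L_1},8rL_0\Big\},\qquad\eta\le\frac{\theta\rho}{256\kappa},\\
\theta\le\min\Big\{\frac1{16k\kappa},\ \frac{\epsilon^2}{32k^2\kappa^2\bar\sigma^2},\ \frac{\mu^2}{16k^2\sigma_{g,2}^2},\ \frac{\mu^2\rho^2}{2^{21}\sigma_{g,1}^2\Lambda}\Big\}.
\end{gathered}\tag{5}$$

Define

$$U_t=\epsilon+\|\nabla\Phi(x_t)\|,\qquad v_t=\big(m_t-\nabla\Phi(x_t),\ 2l_{g,1}(z_t-z_t^*)\big),\qquad P_t=\sqrt{\epsilon^2+\|v_t\|^2}.$$

Let $\varphi(d)=d$ for $d\le r$ and $\varphi(d)=d\,e^{3d/(4r)}$ for $d>r$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal L\vee\mathcal F_t]$.

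**Lemma 4.5 (Momentum and linear system).** There are $\mathcal L\vee\mathcal F_{t+1}$-measurable variables $M_t$ with $\mathbb E_tM_t=0$ and

$$P_{t+1}\le\Big(1-\frac{2\theta}5\Big)P_t+\frac{\theta\epsilon}2+\theta U_t\Big(\frac{\sqrt2\,\varphi(d_t)}\rho+\frac3{256}\Big)+M_t .$$

Now take $\lambda=512\Lambda/\rho$ in Lemma 4.4, and set

$$\widetilde Y_t=\frac{\delta Y_t}{2T},\qquad\bar U=\frac1T\sum_{t<T}U_t,\qquad R=\frac1T\sum_{t<T}U_t\widetilde Y_t,$$

$$D=\frac{60\eta d_0}{\theta\rho},\qquad\Gamma=D\max_{\|x-x_0\|\le D}\|\nabla\Phi(x)\|,\qquad Q=\frac{\Delta_0+2\Gamma}{\eta T}+\frac{5P_0}{\theta T}+\frac{7\epsilon}2 .$$

**Lemma 4.6 (Pathwise inequality).** The $M_t$ are integrable, and there are deterministic $\omega_t\in(0,1]$ such that

$$\bar U\le Q+\frac{\bar U+R}4+M,\qquad\text{where }M=\frac5{\theta T}\sum_{t<T}\omega_tM_t .$$

**Remark:** The quantity $Q$ is deterministic, and $\Gamma$ pays for the initial stretch. The troublesome product now appears only in $R$.

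**Proposition 4.7.** Assume (5).

(a) Under Assumption 3.3, $\mathbb E\bar U\le2Q$, and $\mathbb E[\bar U\mid\mathcal L]\le2Q$ with probability at least $1-\delta$.

(b) Under Assumption 4.2, $\bar U\le2Q+30S\sqrt{\Lambda/T}$ with probability at least $1-2\delta$. Here $S$ depends only on the problem constants, $k$, $z_0$ and an upper bound on $d_0$.

**Remark:** The theorems follow by substituting (2). The proposition itself needs no warm start. For fixed problem and initial data, it also permits $\theta\asymp\epsilon^2/\log\frac1{\epsilon\delta}$ and $\eta\asymp\epsilon\theta$. This gives $Q=O(\epsilon)$ with $T=O(\epsilon^{-4}\log\frac1{\epsilon\delta})$, two logarithmic factors fewer than (2).

## 5. Conclusion

Both guarantees for SLIP follow from one pathwise inequality. Normalization limits the growth of the gradient norm along every sample path, and this is enough to control its product with the lower-level error. No independence between the two is needed.

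## Appendix A. Comparison Table of the Two Proofs

| | GHL | This paper |
|---|---|---|
| Supporting statements for Theorem 4.1 | 17, of which 8 are quoted without proof | 5, all proved |
| Further lemmas for Theorem 4.3 | 6 | None |
| Concentration tools | Tracking theorem under drift; recursive moment generating function bound; Hilbert space martingale inequality | Markov; scalar Azuma–Hoeffding for Theorem 4.3 |
| Errors of $m_t$ and $z_t$ | Unrolled separately, for each theorem | One joint one-step inequality |
| Dependence between levels | Conditioning on good events | The recursion (10) |

## Appendix B. Auxiliary Lemma for Bilevel Optimization Problems

One perturbation estimate gives both bias bounds, the Lipschitz bound for $z^*$, and the relaxed smoothness of $\Phi$.

**Lemma B.1.** Let $w=(x,y^*(x))$, let $w'$ be arbitrary, and put $d=\|w'-w\|$. Then

$$\begin{aligned}
\|\nabla_xf(w')-\nabla^2_{xy}g(w')z^*(x)-\nabla\Phi(x)\|&\le(C_x+L_{x,1}\|\nabla\Phi(x)\|)\,\varphi(d),\\
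\|\nabla_yf(w')-\nabla^2_{yy}g(w')z^*(x)\|&\le C_y\,\varphi(d).
\end{aligned}\tag{6}$$

If $\|x'-x\|\le r/K$, then

$$\begin{aligned}
l_{g,1}\|z^*(x')-z^*(x)\|&\le L_0\|x'-x\|,\\
\|\nabla\Phi(x')-\nabla\Phi(x)\|&\le(L_0+L_1\|\nabla\Phi(x)\|)\|x'-x\|.
\end{aligned}\tag{7}$$

*Proof.* Assume $d>0$ and cut $[w,w']$ into $j=\lceil d/r\rceil$ equal pieces. Across each piece, $L_{x,0}+L_{x,1}\|\nabla_xf\|$ grows by a factor of at most $1+L_{x,1}d/j$. Since $L_{x,1}\le3/(4r)$, we have $d(1+L_{x,1}d/j)^{j-1}\le\varphi(d)$. Summing over the pieces gives

$$\|\nabla_xf(w')-\nabla_xf(w)\|\le(L_{x,0}+L_{x,1}\|\nabla_xf(w)\|)\,\varphi(d),$$

and likewise for $\nabla_yf$.

By (1), both left sides of (6) vanish at $w'=w$. The second-derivative terms change by at most $l_{g,2}d\,l_{f,0}/\mu$. Together with $\|\nabla_xf(w)\|\le\|\nabla\Phi(x)\|+\kappa l_{f,0}$ and $\|\nabla_yf(w)\|\le l_{f,0}$, this proves (6).

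Now take $w'=(x',y^*(x'))$, so that $d\le K\|x'-x\|\le r$. The second left side of (6) becomes $\|\nabla^2_{yy}g(w')(z^*(x')-z^*(x))\|$. Hence $l_{g,1}\|z^*(x')-z^*(x)\|\le\kappa C_yd$. Replacing $z^*(x)$ by $z^*(x')$ in the first line of (6) therefore costs at most $\kappa C_yd$. This proves (7). ∎

## Appendix C. Omitted Proofs in Section 4.2.1

### C.1 Proof of Lemma 4.4

The function $\psi(a)=\sqrt{1+\|a\|^2}$ is convex and $1$-Lipschitz. We first show that a centered vector $\nu$ with $\Pr\{\|\nu\|\ge s\}\le2e^{-2s^2/\tau^2}$ satisfies

$$\mathbb E\,e^{\psi(a+\nu)}\le e^{\psi(a)+2\tau^2}.$$

Integrating the tail gives $\mathbb E\|\nu\|^{2j}\le2\,j!\,(\tau^2/2)^j\le j!\,\tau^{2j}$ for $j\ge1$. Let $X=\psi(a+\nu)-\psi(a)$. Then $|X|\le\|\nu\|$, and Jensen's inequality gives $\mathbb EX\le\sqrt{\psi(a)^2+\tau^2}-\psi(a)\le\tau^2/2$. Since $e^X\le X+2\cosh X-1$ and $(2j)!\ge2(j!)^2$,

$$\mathbb Ee^X\le\frac{\tau^2}2+1+\sum_{j\ge1}\frac{2\,j!\,\tau^{2j}}{(2j)!}\le\frac{\tau^2}2+e^{\tau^2}\le e^{2\tau^2}.$$

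Put $\psi_t=\psi(\lambda(y_t-y_t^*))$. An exact gradient step contracts the distance to $y_t^*$ by $1-\mu\alpha$, because $0\preceq I-\alpha\nabla^2_{yy}g\preceq(1-\mu\alpha)I$. By convexity, it takes $\psi_t$ to at most $(1-\mu\alpha)\psi_t+\mu\alpha$. Moving the minimizer adds at most $\lambda\kappa\eta$ on every sample path. The bound above, with $\tau=\lambda\alpha\sigma_{g,1}$, now gives

$$\mathbb E[e^{\psi_{t+1}}\mid\mathcal F_t]\le e^{(1-\mu\alpha)\psi_t+\mu\alpha c},\qquad c=1+\frac{\lambda\kappa\eta}{\mu\alpha}+\frac{2\lambda^2\alpha\sigma_{g,1}^2}\mu .$$

Define $Y_t=\exp(\psi_t-c-\lambda(1-\mu\alpha)^td_0)$. Then $Y_0\le1$ and

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t^{1-\mu\alpha}\le(1-\mu\alpha)Y_t+\mu\alpha .$$

The bound on $d_t$ is the inequality $\lambda d_t\le\psi_t$, rewritten in terms of $Y_t$. ∎

### C.2 Proof of Lemma 4.5

Condition (5) gives $\alpha,\gamma\le1/l_{g,1}$, $\rho\le8r$ and $\eta\le r/K$. With $W_t=L_0+L_1\|\nabla\Phi(x_t)\|$, (5) and (7) yield

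$$W_t\le\frac{U_t}{k\rho},\qquad\eta W_t\le\frac{\theta U_t}{256},\qquad U_{t+1}\le(1+\theta)U_t.\tag{8}$$

Evaluate all derivatives at $(x_t,y_t)$, and write $J=\nabla^2_{xy}g$ and $H=\nabla^2_{yy}g$. The noises in the updates of $m$ and $z$ are

$$\nu^x=(\nabla_xF-\nabla_xf)-(\nabla^2_{xy}G-J)z_t,\qquad\nu^z=(\nabla_yF-\nabla_yf)-(\nabla^2_{yy}G-H)z_t .$$

The updates read $v_{t+1}=a_t+\nu_t+b_t$, where

$$\begin{aligned}
a_t&=\big((1-\theta)(m_t-\nabla\Phi(x_t))-\theta J(z_t-z_t^*),\ \ 2l_{g,1}(I-\gamma H)(z_t-z_t^*)\big),\\
\nu_t&=\theta\,(\nu^x,\ 2k\kappa\nu^z),\\
b_t&=\theta\,\big(\nabla_xf-Jz_t^*-\nabla\Phi(x_t),\ \ 2k\kappa(\nabla_yf-Hz_t^*)\big)\\
&\qquad+\big(\nabla\Phi(x_t)-\nabla\Phi(x_{t+1}),\ \ 2l_{g,1}(z_t^*-z_{t+1}^*)\big).
\end{aligned}$$

**Contraction.** Since $\|I-\gamma H\|\le1-\theta$ and $\|J(z_t-z_t^*)\|\le\|v_t\|/2$, we have $\|a_t\|\le(1-\theta/2)\|v_t\|$.

**Bias and drift.** By (6), (7), (8) and $K\ge\sqrt2$,

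$$\|b_t\|\le\frac{2k\theta}KW_t\varphi(d_t)+3\eta W_t\le\theta U_t\Big(\frac{\sqrt2\,\varphi(d_t)}\rho+\frac3{256}\Big).$$

**Noise.** The samples $\xi_t,\zeta_t,\xi_t',\zeta_t'$ are independent of each other and of $\mathcal L\vee\mathcal F_t$. Hence $\mathbb E_t\nu_t=0$, and each of $\nu^x,\nu^z$ has conditional second moment at most $\bar\sigma^2+2\sigma_{g,2}^2\|z_t-z_t^*\|^2$. By (5),

$$\mathbb E_t\|\nu_t\|^2\le5k^2\theta^2\Big(\kappa^2\bar\sigma^2+\frac{\sigma_{g,2}^2\|v_t\|^2}{2\mu^2}\Big)\le\frac{5\theta}{32}P_t^2 .$$

Let $\widehat P_t=\sqrt{\epsilon^2+\|a_t+\nu_t\|^2}$. Using $\theta\le1/16$ and $\epsilon\le P_t$,

$$\mathbb E_t\widehat P_t^2\le\Big(\big(1-\tfrac\theta2\big)^2+\tfrac{5\theta}{32}\Big)P_t^2+\theta\epsilon^2\le\big(1-\tfrac{4\theta}5\big)P_t^2+\theta\epsilon P_t .$$

Since $\widehat P_t\le(\widehat P_t^2+P_t^2)/(2P_t)$, we get $\mathbb E_t\widehat P_t\le(1-2\theta/5)P_t+\theta\epsilon/2$. Finally, $P_{t+1}\le\widehat P_t+\|b_t\|$. The lemma holds with $M_t=\widehat P_t-\mathbb E_t\widehat P_t$. ∎

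### C.3 Proof of Lemma 4.6

Set $q=2\theta/5$, $n=\lfloor D/\eta\rfloor=\lfloor24d_0/(q\rho)\rfloor$ and $\omega_t=(1-q)^{(n-t)_+}$.

**Step 1: the bias.** Lemma 4.4, condition (5) and $\frac1{2048}+\frac1{256}+\frac1{512}\le\frac1{150}$ give

$$\frac{d_t}\rho\le(1-8\theta)^t\frac{d_0}\rho+\frac1{150}+\frac{\log\widetilde Y_t}{512\Lambda}.\tag{9}$$

We have $24d_0/\rho\le q(n-t)_++q(t+1)$ and $(t+1)(1-8\theta)^t\le\sum_{i\le t}(1-8\theta)^i\le1/(8\theta)$. Therefore

$$24(1-8\theta)^td_0/\rho\le q(n-t)_++\tfrac1{20}.$$

From $\rho\le8r$ and $s\le e^{s-1}$ we get $\varphi(d)/\rho\le(d/\rho)e^{6d/\rho}\le e^{24d/\rho}/(18e)$. Insert (9), and use $\omega_t\le e^{-q(n-t)_+}$ and $s^p\le1+s$ for $p\in[0,1]$. This yields

$$\frac{\omega_t\varphi(d_t)}\rho\le\frac{e^{1/20+24/150}}{18e}(1+\widetilde Y_t)\le\frac{1+\widetilde Y_t}{39}.$$

Each $U_t$ is bounded by (8), and $\mathbb EY_t\le1$. So induction in Lemma 4.5 shows that $P_t$ and $M_t$ are integrable.

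**Step 2: the estimation error.** Multiply Lemma 4.5 by $\omega_t$, and note that $(1-q)\omega_t=\omega_{t-1}-q\mathbf 1_{\{t>n\}}$. The sum over $t<T$ telescopes. It leaves the nonnegative term $\omega_{T-1}P_T$, which is at least $qP_T$ when $T>n$. Hence

$$q\sum_{n<t\le T}P_t\le P_0+\frac{T\theta\epsilon}2+\theta\Big(\frac{\sqrt2}{39}+\frac3{256}\Big)T(\bar U+R)+\sum_{t<T}\omega_tM_t .$$

**Step 3: descent.** Let $s_t=m_{t+1}/\|m_{t+1}\|$. Integrating (7) along the step gives

$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\langle\nabla\Phi(x_t),s_t\rangle+\eta^2W_t/2 .$$

The inner product is at least $-\|\nabla\Phi(x_t)\|$. It is also at least $\|\nabla\Phi(x_t)\|-2\|m_{t+1}-\nabla\Phi(x_t)\|$, and $\|m_{t+1}-\nabla\Phi(x_t)\|\le P_{t+1}+\eta W_t$. Since $\frac52\eta W_t\le U_t/1600$ by (8),

$$U_t\le\epsilon+\frac{\Phi(x_t)-\Phi(x_{t+1})}\eta+2\min\{\|\nabla\Phi(x_t)\|,P_{t+1}\}+\frac{U_t}{1600}.$$

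Average this over $t<T$. For $t<n$ we have $\|x_t-x_0\|\le D$, so these minima sum to at most $\Gamma/\eta$. For $t\ge n$ use Step 2. The lemma follows because

$$5\Big(\frac{\sqrt2}{39}+\frac3{256}\Big)+\frac1{1600}<\frac14 .\qquad∎$$

### C.4 Proof of Proposition 4.7(a)

By (8) and Lemma 4.4,

$$\mathbb E[U_{t+1}Y_{t+1}]\le(1+\theta)\,\mathbb E\big[U_t\big((1-8\theta)Y_t+8\theta\big)\big]\le\mathbb E[U_tY_t]+\mathbb EU_t.\tag{10}$$

Since $Y_0\le1$, this gives $\mathbb E[U_tY_t]\le2T\,\mathbb E\bar U$ for all $t<T$. Thus $\mathbb ER\le\delta\,\mathbb E\bar U$.

We have $\mathbb E[M\mid\mathcal L]=0$. Taking expectations in Lemma 4.6 gives $\mathbb E\bar U\le Q+\frac12\mathbb E\bar U$, so $\mathbb E\bar U\le2Q$ and $\mathbb ER\le2\delta Q$. By Markov's inequality, $\mathbb E[R\mid\mathcal L]\le2Q$ with probability at least $1-\delta$. In that case Lemma 4.6 gives $\frac34\mathbb E[\bar U\mid\mathcal L]\le\frac32Q$. ∎

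### C.5 Proof of Theorem 4.1

**Warm start.** Apply Lemma 4.4 to the warm start, with $\eta=0$ and $\lambda=32L_1\log(e/\delta)$. With probability at least $1-\delta$ we have $Y_{T_0}\le1/\delta$. Since $1-\mu\alpha^{\rm init}\le(1-\mu\alpha^{\rm init}/2)^{1/2}$, the choices in (2) then give

$$d_0\le\frac1{16L_1}+\frac1{32L_1}+\frac1{32L_1}=\frac1{8L_1}.$$

Fix such an outcome for which (4) holds. By Proposition 4.7(a) with $k=1$, it suffices to check (5) and $Q\le7\epsilon$.

**Condition (5).** By definition, $A=\sqrt B\log^4B$. So $\log B\ge36$ implies $32\le\log A\le\log B$. Before rounding,

$$T=\frac{32\kappa\Delta_0L_0\log A}{\theta\epsilon^2}=\frac{\delta\sqrt A\log A}e .$$

The first three bounds on $\theta$ in (5) follow by substituting (3) into (2). By (4), the unrounded $T$ is at least $32/\theta\ge1$. Hence $\Lambda\le\log(4\sqrt A\log A)\le\log B$. Thus $\log^2B\ge32\Lambda$, which is the fourth bound on $\theta$. The bound on $\eta$ is $\log A\ge32$.

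**The value of $Q$.** By (4), each of $\epsilon$, $\|\nabla\Phi(x_0)\|$ and $l_{g,1}\|z_0-z_0^*\|$ is at most $\theta T\epsilon/32$. So $5P_0/(\theta T)\le5\sqrt6\,\epsilon/32\le\epsilon/2$.

Next, $D\le8d_0/(\kappa\log A)$. This gives $L_1D\le1/32$ and, by (4), $L_0D^2\le2\Delta_0$. Let $h$ be the maximum of $\|\nabla\Phi\|$ on the ball of radius $D$ about $x_0$. By (7), $\nabla\Phi$ is Lipschitz on this ball with constant $L=L_0+L_1h$. Hence $h\le\|\nabla\Phi(x_0)\|+LD$. A step of length $D$ along $-\nabla\Phi(x_0)$ shows that $D\|\nabla\Phi(x_0)\|\le\Delta_0+LD^2/2$. Therefore

$$\Gamma=Dh\le\Delta_0+\tfrac32(L_0D^2+L_1D\,\Gamma)\le4\Delta_0+\tfrac3{64}\Gamma,$$

so $\Gamma\le5\Delta_0$. We conclude that $Q\le(\frac{11}4+\frac12+\frac72)\epsilon<7\epsilon$.

Finally, $A$ and $B$ tend to infinity as $\epsilon\to0$, uniformly in $\delta$. When $d_0\le1/(8L_1)$, conditions (3) and (4) therefore hold below a fixed threshold. ∎

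### C.6 The Range of $\epsilon$ in GHL

Theorem D.13 of GHL bounds $\epsilon$ by a minimum of twelve terms.

- Terms 1, 3, 10 and 11 give the first part of (3).
- Terms 5 and 12 say that $B\ge2^{52}$ and $\log B\ge l_{g,1}\bar\sigma/(32L_0\sigma_{g,1})$. This gives the second part of (3).
- Since $\theta\le1$, terms 7 and 8 give $\kappa\Delta_0L_0\log A\ge\max\{l_{g,1}^2\|z_0-z_0^*\|^2,\,L_0^2d_0^2\}$.
- Terms 2 and 9 say that $\epsilon\le L_0d_0$ and $\epsilon\|\nabla\Phi(x_0)\|\le\Delta_0L_0$. This gives the rest of (4).

Term 7 is printed without the square on $\|z_0-z_0^*\|$. We read it with the square, as it appears in their formula for $1-\beta$ and as their Lemma D.14 requires.

## Appendix D. Omitted Proofs in Section 4.2.2

We use the Azuma–Hoeffding inequality: if $X_0,\dots,X_{T-1}$ are real martingale differences with $|X_t|\le c$, then $\sum_tX_t\le c\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

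### D.1 Proof of Proposition 4.7(b)

By Markov's inequality and a union bound, the event $\mathcal E=\{\widetilde Y_t\le1\text{ for all }t<T\}$ has probability at least $1-\delta$. On $\mathcal E$ we have $R\le\bar U$, so Lemma 4.6 gives $\bar U\le2Q+2M$.

On $\mathcal E$, (9) also gives $d_t\le d_0+r$. We have $z_{t+1}=(I-\gamma H)z_t+\gamma(\nabla_yf+\nu^z)$ with $\|I-\gamma H\|\le1-\mu\gamma$. By (6) and induction, on $\mathcal E$ and for $t<T$,

$$\|z_t\|\le Z:=\max\Big\{\|z_0\|,\ \frac{\kappa l_{f,0}+C_y\varphi(d_0+r)+\sigma_{f,1}+\sigma_z}\mu\Big\}.$$

Put $S=\sigma_{f,1}+\sigma_{g,2}Z+2k\kappa(\sigma_{f,1}+\sigma_z)$. Whenever $\|z_t\|\le Z$, we have $\|\nu_t\|\le\theta S$ and hence $|M_t|\le2\theta S$.

The variables $\omega_tM_t\mathbf 1\{\|z_t\|\le Z\}$ are therefore martingale differences bounded by $2\theta S$, and they equal $\omega_tM_t$ on $\mathcal E$. By Azuma–Hoeffding, with probability at least $1-2\delta$ the event $\mathcal E$ occurs and $M\le10S\sqrt{2\Lambda/T}$. ∎

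### D.2 Proof of Theorem 4.3

As in Appendix C.5, $d_0\le1/(8L_1)$ with probability at least $1-\delta$. Fix such an outcome. Apply Proposition 4.7(b) with $k=16$, accuracy $\epsilon/20$ and horizon $T+1$. All limits below are as $\epsilon\to0$, uniformly in $\delta$ and in the fixed outcome.

Both $\log A$ and $\log B$ tend to infinity, and $1/(\theta T)=O(\epsilon^2)$. Eventually $\Lambda\le\log(6\sqrt A\log A)\le\log B$. Hence $\theta\Lambda=o(\epsilon^2)$ and $\eta=o(\theta\epsilon)$, so (5) holds for small $\epsilon$.

Moreover, $D$ and $\Gamma$ tend to $0$, $P_0$ and $S$ stay bounded, and $\sqrt{\Lambda/T}\le\sqrt{\theta\Lambda}=o(\epsilon)$. With total probability at least $1-3\delta$, we obtain

$$\frac1T\sum_{t=0}^T\|\nabla\Phi(x_t)\|\le\frac{T+1}T\Big(2\Big(\frac\epsilon4+\frac{7\epsilon}{40}\Big)+o(\epsilon)\Big)=\frac{17}{20}\epsilon+o(\epsilon).$$

This is at most $\epsilon$ once $\epsilon$ is sufficiently small. ∎
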